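# Computing Shortest Paths and Linear Optima Online When Values Avoid the Interval Endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the online version of a problem of Feder, Motwani, O'Callaghan, Olston, and Panigrahy. Each of $n$ edge lengths lies in a known interval and is revealed by a paid query. Queries are made adaptively until they prove what the shortest path, or its length, is. Every algorithm can be forced to pay $\Omega(n)$ times the cost of the cheapest proof. We show that this requires values very near the endpoints of their intervals. If every true value is at least a fraction $\rho$ of its interval's width from both endpoints, a deterministic algorithm has competitive ratio $O(\log n/(\rho\log\log n))$. This holds for arbitrary query costs and for linear optimization over any finite set of nonnegative vectors. The algorithm does not run in polynomial time. For every fixed $\rho<1/2$ the ratio is optimal up to a constant factor: for deterministic algorithms already with a prescribed collection of paths, and for randomized algorithms with general solution vectors. For $m$ explicitly listed solutions, the exact optimum value can be certified in polynomial time with ratio $O(1/\rho+\log m)$.

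*Key words:* Shortest path, explorable uncertainty, competitive analysis.

## 1 Introduction

Let $G$ be a DAG with source $s$ and sink $t$, and let $P$ be a collection of $s$-$t$ paths. The length $x_e$ of each edge $e$ is hidden. We know an interval $[l_e,h_e]$ containing it, and we may learn it at cost $w_e$. A set of queries is a *certificate* if its answers, together with the intervals of the remaining edges, determine the length of the shortest path in $P$.

Feder et al. [8] formulated an offline and an online version of this problem and studied the offline one. The online version leads to the following question: *Choosing each query after seeing the previous answers, how closely can an algorithm approach the cost of the cheapest certificate for the true lengths?* The question makes equal sense for matchings, cuts, knapsacks, and linear programs.

With $n$ uncertain values, the answer in the worst case is a factor $\Omega(n)$. Put a path of $n$ edges with intervals $[0,1]$ in parallel with an edge of known length $1/2$. Give one edge of the path length almost $1$ and the others length almost $0$. One query suffices, but the algorithm has to find it.

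This example needs values within about $1/n$ of an endpoint. We show that, up to a logarithmic factor, every example with a linear ratio needs such values, whatever the optimization problem. If the true values stay a constant fraction of the width away from the endpoints, the optimal competitive ratio for linear optimization is

$$\Theta\left(\frac{\log n}{\log\log n}\right).$$

The assumption on the values is used only to bound the cost. The algorithm ends with an ordinary certificate, valid over the full intervals, and it is compared with the ordinary optimum.

The upper bound comes from a dichotomy. Consider all cheap sets that could still turn out to be certificates. If some distribution on the edges gives each of them substantial mass, then spending according to that distribution makes progress on the optimal certificate. Otherwise, a few of these sets overlap very little. Possibly none of them is a certificate for the true values, but we show by convexity that their union is.

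### 1.1 Motivation and Related Work

The problem of [8] comes from the caches of Olston and Widom [13], which store intervals guaranteed to contain the master values. Our assumption holds whenever such guarantees carry a safety factor. If an estimate is accurate to $\pm r$ and is published as $\pm 2r$, then $\rho=1/4$.

Competitive analysis of interval queries goes back to Kahan [9]. Constant ratios are known for problems that compare single values. For minimum spanning trees with open intervals, Erlebach et al. [7] obtain the ratio $2$, and Megow, Meißner, and Skutella [10] obtain $1+1/\sqrt2$ with randomization. Open intervals do not suffice once sums are compared. Erlebach, Hoffmann, and Kammer [6] show that the best ratio for selecting a cheapest set is linear in the size of the largest set. Meißner [12] derives linear lower bounds for matchings, knapsack, and integer programs. Our assumption is a quantitative form of openness.

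The closest earlier work is that of Megow and Schlöter [11]. They assume independent random values, each exceeding the midpoint of its interval with probability at least $\tau$. For $m$ explicitly listed sets, they obtain in polynomial time a ratio of expected costs $O(\tau^{-1}\log^2m)$, with constants depending on the intervals. Their assumption and ours are incomparable. For paths or matchings, however, $m$ can be exponential in $n$, and their bound then exceeds $n$. Our main bound does not depend on $m$, and it holds for each input separately.

Several of our tools are known. Spreading payments according to a fractional hitting set of certificates is the linear programming approach of Cicalese and Laber [4] to the priced information model of Charikar et al. [3]. We also use randomized rounding and its derandomization [14,15], the truncated covering inequalities of [2], and additive secret sharing for a list of authorized sets [1]. The new steps are the averaging of unsuccessful certificates in Proposition 4 and the constructions in Section 4.

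### 1.2 Summary of Main Results

We treat both the *length* problem of [8] and the *selection* problem, which asks only for an optimal solution. All upper bounds below assume that the true values are at least a fraction $\rho$ of the width from the endpoints.

Section 2 considers an explicit list of $m$ solutions. The zero-error length problem then has a deterministic polynomial-time algorithm with ratio $O(1/\rho+\log m)$. The first term is necessary when $n\ge1/\rho$, and the second is necessary for such algorithms unless P = NP.

Section 3 proves the main result, Theorem 3. With unrestricted computation, both zero-error problems have ratio $O(\log n/(\rho\log\log n))$ for every set of solutions. If $\rho$ is unknown, we lose a further factor $O(\log^2(1/\rho))$. The section also locates a threshold for the length problem when the optimum is allowed additive error $\kappa>0$. An algorithm allowed error $(1+\varepsilon)\kappa(1-\rho)/\rho$, for fixed $\varepsilon>0$, achieves the same ratio. An algorithm allowed less than $\kappa(1-\rho)/\rho$ has ratio $\Omega(n)$.

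Section 4 gives lower bounds of $\Omega(\log n/\log\log n)$ for every fixed $\rho<1/2$. The deterministic bound holds for a prescribed collection of paths in a series-parallel graph. The randomized bound uses general nonnegative solution vectors. We do not know whether a constant ratio is possible for fixed $\rho$ when $P$ consists of all $s$-$t$ paths. We also leave open the exact joint dependence on $\rho$ and $n$.

The following definitions are used throughout.

**Definition 1** *An instance has a finite set $E$ of elements, intervals $[l_e,h_e]$ of width $\Delta_e$, costs $w_e>0$, and a finite nonempty set $P\subseteq\mathbb R_{\ge0}^E$ of solutions. An element is nontrivial if $\Delta_e>0$, and $n$ counts the nontrivial elements. We write $f(y)=\min_{p\in P}p\cdot y$.*

The function $f$ is concave and nondecreasing. Paths are represented by incidence vectors, and a linear program over a polytope by the vertices. Maximization is handled by negating the values. Where computation matters, all numbers are rational.

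**Definition 2** *Let $B(Q,x)$ be the box of all $y\in\prod_e[l_e,h_e]$ that agree with $x$ on $Q$. In the length problem, $Q$ is a $\kappa$-certificate for $x$ if $f$ varies by at most $\kappa$ on $B(Q,x)$. In the selection problem, it is one if some $p\in P$ satisfies $p\cdot y\le f(y)+\kappa$ throughout $B(Q,x)$. The least cost of a $\kappa$-certificate is $\mathrm{OPT}_\kappa(x)$.*

A superset of a $\kappa$-certificate is again one, and whether $Q$ is one depends only on the answers on $Q$. We omit $\kappa$ when it is zero. The least and greatest points of a box are its *bottom* and *top*.

**Definition 3** *For $0<\rho<1/2$, a vector $x$ is $\rho$-interior if $l_e+\rho\Delta_e\le x_e\le h_e-\rho\Delta_e$ for all $e$. An algorithm has ratio $c$ if, on every $\rho$-interior $x$, it queries a certificate at cost at most $c\cdot\mathrm{OPT}(x)$. For a randomized algorithm, the cost is taken in expectation.*

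## 2 The Explicit Case

We begin with the payment scheme shared by both of our algorithms.

**Proposition 1** *Let $T\ge1$ and $\kappa'\ge\kappa$. Suppose that a rule, given $k>0$ and the answers on a set $Q$ that is not a $\kappa$-certificate, returns one of the following:*

1. *a probability vector $\mu$ on the unqueried nontrivial elements, such that $\mu(Q^*\setminus Q)\ge1/T$ for every $\kappa$-certificate $Q^*$ for $x$ of cost at most $k$;*
2. *a set $R$ of cost at most $2Tk$, such that $Q\cup R$ is a $\kappa'$-certificate for $x$.*

*Then a $\kappa'$-certificate for $x$ can be queried at cost at most $8T\cdot\mathrm{OPT}_\kappa(x)$.*

Proof: Each element has a charge, initially zero, and is queried when its charge reaches its cost. We halt as soon as the queried set is a $\kappa$-certificate, so we may assume $\mathrm{OPT}_\kappa(x)>0$.

Run phases with $k=w_{\min},2w_{\min},4w_{\min},\ldots$, calling the rule repeatedly. If it returns $R$, query $R$ and halt. If it returns $\mu$, raise the charges at rates $\mu_e$ until an element is queried or the total added in this phase reaches $Tk$. In the latter event the phase ends.

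Let $Q^*$ be an optimal $\kappa$-certificate, and consider the first phase with $k\ge w(Q^*)$. Then $k<2w(Q^*)$. In this phase $Q^*$ receives at least a fraction $1/T$ of the added charge. If the total reaches $Tk$, all of $Q^*$ has therefore been queried, so no later phase begins. The charges over all phases sum to at most $2Tk$, and a final set $R$ costs at most $2Tk$. $\square$

**Theorem 1** *If $P$ is an explicit list of $m$ solutions, the zero-error length problem with $\rho$-interior values has a deterministic polynomial-time algorithm with ratio $O(1/\rho+\log m)$.*

Proof: We give a rule for $T=2\lceil1/\rho\rceil+2\lceil\ln(2m)\rceil$. Let $y$ be the bottom of $B(Q,x)$. Obtain $\hat y$ from $y$ by adding $\rho\Delta_e$ to each coordinate outside $Q$, so that $\hat y\le x$. Let $p$ be optimal at $\hat y$, and put $W=\sum_{e\notin Q}p_e\Delta_e$.

Suppose $W>0$, and return $\mu_e=p_e\Delta_e/W$. If $Q^*$ is a certificate and $y'$ is the bottom of $B(Q\cup Q^*,x)$, then

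$$p\cdot y+W\mu(Q^*\setminus Q)\ \ge\ p\cdot y'\ \ge\ f(x)\ \ge\ f(\hat y)\ =\ p\cdot y+\rho W.$$

Thus $\mu(Q^*\setminus Q)\ge\rho\ge1/T$.

Suppose instead $W=0$. Then $f(x)\le p\cdot x=f(\hat y)\le f(x)$. Hence $f(x)$ is known, and $p$ shows that $f\le f(x)$ on $B(Q,x)$. It remains to remove the positive deficits $d_q=f(x)-q\cdot y$ of the solutions $q\in P$. For $d_q>0$, set $a_{qe}=\min\{1,q_e\Delta_e/d_q\}$. With coordinates indexed by the unqueried nontrivial elements, define

$$Z=\Big\{z\ge0:\ w\cdot z\le k,\ \ \sum_ea_{qe}z_e\ge1\text{ whenever }d_q>0\Big\}.$$

This polytope contains the incidence vector of $Q^*\setminus Q$ for each certificate $Q^*$ of cost at most $k$. If $Z$ is empty, any $\mu$ will do. Otherwise, use linear programming to compute

$$\min_{z\in Z}\max_ez_e=\max_\mu\min_{z\in Z}\mu\cdot z.$$

If this value is at least $1/T$, return a maximizing $\mu$.

If not, we have $z\in Z$ with all $z_e<1/T$. Put each $e$ into $R$ independently with probability $Tz_e$, and let

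$$\Phi=\frac{w(R)}{2Tk}+2^{\lceil1/\rho\rceil}\sum_{q:\,d_q>0}\ \prod_{e\in R}\Big(1-\frac{a_{qe}}2\Big).$$

Then $\mathbb E\Phi\le\frac12+m2^{\lceil1/\rho\rceil}\exp(-T/2)<1$. Conditional expectations of $\Phi$ are explicit sums of products, so we can find $R$ with $\Phi<1$ deterministically.

This set costs less than $2Tk$. Since $1-a/2\ge2^{-a}$ on $[0,1]$, it also satisfies $\sum_{e\in R}a_{qe}>1/\rho$ whenever $d_q>0$. Querying it raises the lower bound of such a $q$ by at least $\rho\sum_{e\in R}q_e\Delta_e\ge d_q$. Thus $Q\cup R$ is a certificate.

Each call of the rule leads to a query or ends a phase, so the running time is polynomial. $\square$

The next observation lets a single lower-bound construction serve for both problems.

**Proposition 2** *Suppose $x$ is $\rho$-interior and some solution $p_0$ supported on trivial elements is optimal at $x$. Then in both zero-error problems, $Q$ is a certificate if and only if $f$ equals $f(x)$ at the bottom of $B(Q,x)$.*

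Proof: If the condition holds, then $f$ is constant on the box and $p_0$ is optimal throughout. A length certificate clearly satisfies the condition. Finally, suppose $p$ is optimal throughout the box. The linear function $(p-p_0)\cdot y$ is nonpositive there and vanishes at the relative interior point $x$. It therefore vanishes on the whole box, and $f$ is constant. $\square$

**Theorem 2** *Fix $\rho<1/2$ and assume unit costs. For both zero-error problems:*

1. *every randomized algorithm has ratio at least $\frac12\min\{n,\lfloor1/\rho\rfloor\}$, even when $P$ consists of all paths of a DAG with at most $n$ nontrivial edges;*
2. *for fixed $\varepsilon>0$, no deterministic polynomial-time algorithm for explicit lists has ratio $(1-\varepsilon)\ln m$, unless P = NP.*

Proof: For (1), let $k=\min\{n,\lfloor1/\rho\rfloor-1\}$. Put a path of $k$ edges with intervals $[0,1]$ in parallel with a trivial edge of length $1-\rho$. A uniformly random edge of the path has length $1-\rho$, and the others have length $\rho$. By Proposition 2, a set is a certificate exactly when it contains the long edge. Querying that edge takes at least $(k+1)/2$ queries on average.

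For (2), we use the connection with set cover noted in [11]. Each set becomes an element with interval $[0,1]$ and value $1/2$. Each point becomes the solution consisting of the sets that contain it. Add a trivial solution of length $1/2$. The certificates are then exactly the set covers. Approximating set cover within $(1-\varepsilon')$ times the natural logarithm of the number of points is NP-hard for every $\varepsilon'>0$ [5]. $\square$

## 3 The General Case

We now remove the dependence on the number of solutions and allow error $\kappa\ge0$. Let $\nu$ be the least integer with $\nu!>n$, so that $\nu=\Theta(\log n/\log\log n)$.

**Proposition 3** *Let $\mathcal C$ be a nonempty family of subsets of an $n$-element set, and let $T$ be a positive integer. Either some probability vector $\mu$ has $\mu(C)\ge1/T$ for all $C\in\mathcal C$, or there are $C_1,\ldots,C_T\in\mathcal C$, not necessarily distinct, with each element in fewer than $\nu$ of them.*

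Proof: If there is no such $\mu$, the minimax theorem gives a distribution on $\mathcal C$ under which each element appears with probability less than $1/T$. Draw $T$ sets independently. A given element appears at least $\nu$ times with probability at most $\binom T\nu T^{-\nu}\le1/\nu!<1/n$. A union bound finishes the proof. $\square$

The central step shows that certificates for *incorrect* guesses combine into a certificate for the true values, provided that they overlap little.

**Proposition 4** *Let $0<\gamma<\rho$. Let $x,y^1,\ldots,y^T$ be $\rho$-interior vectors that agree on $Q$. Suppose that each $C_i$ is disjoint from $Q$, that $Q\cup C_i$ is a $\kappa$-certificate for $y^i$, and that no element lies in more than $\gamma T$ of the sets $C_i$. Then $Q'=Q\cup C_1\cup\cdots\cup C_T$ is a $\kappa'$-certificate for $x$, where*

$$\kappa'=\kappa\Big(1+\frac{1-2\rho}{\rho-\gamma}\Big)\ \text{ for length},\qquad \kappa'=\kappa\Big(1+\frac1{\rho-\gamma}\Big)\ \text{ for selection}.$$

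Proof: Write $B_0=B(Q,x)$, $B_i=B(Q\cup C_i,y^i)$, and $B'=B(Q',x)$. We first claim that

$$B'\subseteq\tfrac1T(B_1+\cdots+B_T).\tag{1}$$

Both sides are boxes, so we check each coordinate $e$. If $e$ is in no $C_i$, all the boxes have the same side in that coordinate. Otherwise $B'$ has the single value $x_e$ there. At least $(1-\gamma)T$ of $B_1,\ldots,B_T$ have the full side $[l_e,h_e]$. Their average therefore contains $[l_e+\gamma\Delta_e,\,h_e-\gamma\Delta_e]$, which contains $x_e$. This proves (1).

*The length problem.* Let $[L_i,U_i]$ be the range of $f$ on $B_i$, and let $L$ be the average of $L_1,\ldots,L_T$. By (1) and concavity, $f\ge L$ on $B'$.

Choose $i$ with $L_i\le L$, and let $p$ be optimal at the top of $B_i$. Put $W=\sum_{e\notin Q}p_e\Delta_e$, and let $\lambda$ be the length of $p$ at the bottom of $B_0$. Averaging the length of $p$ over the bottoms of $B_1,\ldots,B_T$ gives $L\le\lambda+\gamma W$. Every coordinate outside $Q$ of the top of $B_i$ is at least $l_e+\rho\Delta_e$, so $U_i\ge\lambda+\rho W$. Hence

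$$(\rho-\gamma)W\le U_i-L\le\kappa.$$

The top of $B'$ can exceed the top of $B_i$ only on $C_i$, and there by at most $(1-2\rho)\Delta_e$. Thus $f\le U_i+(1-2\rho)W\le L+\kappa'$ on $B'$.

*The selection problem.* Let $p^i$ be a solution certified on $B_i$, and set

$$d_{ij}=\sum_{e\notin Q}\Delta_e|p^i_e-p^j_e|.$$

We show that these distances are small on average. Put $v=p^i-p^j$. Let $z$ be a corner of $B_i$ maximizing $v\cdot z$, and let $z'$ be a corner of $B_j$ minimizing $v\cdot z'$. The two certificates give $v\cdot z\le\kappa$ and $v\cdot z'\ge-\kappa$.

Coordinates in $Q$ contribute nothing to $v\cdot(z-z')$. Consider $e\notin Q$ with $v_e\neq0$. If $e\notin C_i\cap C_j$, then one of $z_e,z'_e$ is at the endpoint that maximizes $v_e(z_e-z'_e)$, and the other is at least $\rho\Delta_e$ from that endpoint. The contribution is then at least $\rho\Delta_e|v_e|$. If $e\in C_i\cap C_j$, it is at least $(\rho-1)\Delta_e|v_e|$. Therefore

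$$\rho\,d_{ij}\le2\kappa+\sum_{e\in C_i\cap C_j}\Delta_e|p^i_e-p^j_e|.\tag{2}$$

For any reals $\alpha_1,\ldots,\alpha_T$ and any $I\subseteq[T]$, we have

$$\sum_{i,j\in I}|\alpha_i-\alpha_j|\le\frac{|I|}T\sum_{i,j\in[T]}|\alpha_i-\alpha_j|.\tag{3}$$

To see this, let $X$ be the left side and let $Y=\sum_{i\in I,\,k\notin I}|\alpha_i-\alpha_k|$. Summing the triangle inequality over $i,j\in I$ and $k\notin I$ gives $(T-|I|)X\le2|I|Y$. Thus $TX\le|I|(X+2Y)$, which implies (3).

Now average (2) over all $T^2$ ordered pairs, applying (3) to each $e$ with $I=\{i:e\in C_i\}$. The average $\bar d$ of the $d_{ij}$ satisfies $(\rho-\gamma)\bar d\le2\kappa$.

Let $g_i(z)=p^i\cdot z-f(z)$, and let $c$ be the center of $B_0$. For $z\in B_j$,

$$g_i(z)\le\kappa+(p^i-p^j)\cdot c+d_{ij}/2.$$

Since $g_i$ is convex, (1) bounds its maximum on $B'$ by the average of the right side over $j$. When we also average over $i$, the middle term cancels. Hence some $i$ has $g_i\le\kappa+\bar d/2\le\kappa'$ throughout $B'$. $\square$

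**Theorem 3** *For arbitrary $P$ and arbitrary costs, both zero-error problems with $\rho$-interior values have deterministic algorithms with ratio*

$$8\lceil2\nu/\rho\rceil=O\Big(\frac{\log n}{\rho\log\log n}\Big).$$

*More generally, let $\kappa\ge0$ and $0<\varepsilon\le1$. On every $\rho$-interior $x$, a deterministic algorithm pays at most $8\lceil2\nu/(\varepsilon\rho)\rceil\cdot\mathrm{OPT}_\kappa(x)$ and certifies error at most $(1+\varepsilon)\kappa(1-\rho)/\rho$ for length, or at most $\kappa(1+(1+\varepsilon)/\rho)$ for selection. No polynomial bound on the running time is claimed.*

Proof: Put $\gamma=\varepsilon\rho/(1+\varepsilon)$ and $T=\lceil2\nu/(\varepsilon\rho)\rceil$, so that $\nu\le\gamma T$. We give a rule for Proposition 1.

Call a set $C$ of unqueried nontrivial elements a *candidate* if $w(C)\le k$ and $Q\cup C$ is a $\kappa$-certificate for some $\rho$-interior vector consistent with the answers. This can be decided without queries, by one linear feasibility problem for each $p\in P$. For every $\kappa$-certificate $Q^*$ for $x$ of cost at most $k$, the nontrivial elements of $Q^*\setminus Q$ form a candidate, with $x$ itself as the vector.

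If there is no candidate, return any $\mu$. Otherwise apply Proposition 3 to the candidates. In its first case, return the vector $\mu$. In its second case, return $R=C_1\cup\cdots\cup C_T$, which costs at most $Tk$. By Proposition 4, $Q\cup R$ is a $\kappa'$-certificate for $x$.

Substituting $\rho-\gamma=\rho/(1+\varepsilon)$ gives the stated errors. The first assertion is the case $\kappa=0$, $\varepsilon=1$. $\square$

**Corollary 1** *For each zero-error problem there is one deterministic algorithm, not given $\rho$, whose ratio is $O\big(\rho^{-1}\log^2(1/\rho)\log n/\log\log n\big)$ for all $0<\rho<1/2$ simultaneously.*

Proof: For $j\ge2$, let $\mathcal A_j$ be the algorithm of Theorem 3 with parameter $2^{-j}$. Use rounds with budgets $b=w_{\min},2w_{\min},\ldots$. In a round, run each $\mathcal A_j$ with $b/j^2\ge w_{\min}$ from the beginning, and abandon it before its cost exceeds $b/j^2$. Stop when the queries made so far form a certificate.

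Each round costs at most $b$. For $j=\lceil\log_2(1/\rho)\rceil$, we stop no later than the first round in which $b/j^2$ covers the cost of $\mathcal A_j$. $\square$

The factor $(1-\rho)/\rho$ in the error cannot be reduced.

**Theorem 4** *Suppose a randomized algorithm for the length problem with $\rho$-interior values always certifies error less than $\kappa(1-\rho)/\rho$, where $\kappa>0$. Then on some graph of $n\ge2$ parallel unit-cost edges, its expected cost is at least $\frac{n+1}2\mathrm{OPT}_\kappa$.*

Proof: Scale so that $\kappa=\rho$, and give every edge the interval $[0,1]$. A uniformly random edge has length $\rho$, and the others have length $1-\rho$. Querying the short edge confines the shortest length to $[0,\rho]$, so $\mathrm{OPT}_\kappa=1$. Until that edge is queried, every shortest length in $[0,1-\rho]$ remains possible. $\square$

## 4 The Zero-Error Case with Unit Costs

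We show that the factor $\log n/\log\log n$ in Theorem 3 is necessary. We need many potential certificates, any few of which have a common part, so that averaging them fails. It must also be expensive to rule them out by reading these common parts.

Call a nonempty set $A\subseteq[N]$ with $|A|\le T$ a *group*. Given sets $S_1,\ldots,S_N$, write $S_A=\bigcap_{i\in A}S_i$.

**Proposition 5** *Let $q\ge T\ge1$ and $N\ge2$ be integers, and let $r=q^T$. For every integer $M\ge100r^3T\ln N$ there are $S_1,\ldots,S_N\subseteq[M]$ such that:*

- *(a) $|S_i|\le2M/q$ for every $i$;*
- *(b) $|S_A|\ge M/(2r)$ for every group $A$;*
- *(c) any $T$ of the sets have a union of size at least $TM/(2q)$;*
- *(d) $|S_{A_1}\cup\cdots\cup S_{A_r}|\ge M/2$ for any pairwise disjoint groups $A_1,\ldots,A_r$.*

Proof: Put each point into each $S_i$ independently with probability $1/q$. The four sizes are binomial. Their success probabilities are, respectively, $1/q$, at least $1/r$, at least $(1-1/\mathrm e)T/q$, and at least $1-1/\mathrm e$.

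A violation thus requires a deviation of at least $M/(8r)$ from the mean. By Hoeffding's inequality, this has probability at most $\exp(-M/(32r^2))$. There are at most $4N^{rT}$ conditions, so with positive probability all of them hold. $\square$

We call the points of $[M]$ *cells*. Each cell will hold several nontrivial elements, and is *opened* when the first of them is queried.

**Theorem 5** *For every fixed $\rho<1/2$, every deterministic algorithm for either zero-error problem has ratio $\Omega(\log n/\log\log n)$. This holds with unit costs, when $P$ is a prescribed collection of paths in a series-parallel DAG with $O(n)$ edges.*

Proof: Fix an integer $a\ge1$ with $a/(2a+1)\ge\rho$. For large $T$, apply Proposition 5 with

$$b=T^2,\qquad q=2T^3,\qquad r=q^T,\qquad N=rT,$$

$$m_0=(ab+1)^T,\qquad m_1=8N(m_0+T\lceil\ln N\rceil),\qquad M=100r^3Tm_1.$$

Since $N<2^b$, the symbols $0,\ldots,N$ can be written with $b$ bits.

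*The instance.* Cell $c$ holds the $2b$ elements $(c,j,\sigma)$, for $j\in[b]$ and $\sigma\in\{0,1\}$. Each has interval $[0,2a+1]$. Thus $n=2bM=T^{O(T)}$.

A word $u\in\{0,\ldots,N\}^M$ defines values $x^u$. Element $(c,j,\sigma)$ has value $a$ if bit $j$ of $u_c$ is $\sigma$, and value $a+1$ otherwise. These values are $\rho$-interior.

If the symbol $i\in[N]$ does not occur in $u$, let $v^{i,u}$ agree with $x^u$ on the cells of $S_i$ and vanish elsewhere. For a set $F$ of nontrivial elements, write $y(F)=\sum_{e\in F}y_e$ and define

$$\beta(F)=\min_{i,u}v^{i,u}(F).$$

This is an integer between $0$ and $H=(a+1)n$.

The graph is a chain. For each nontrivial element it has two parallel edges, the element itself and a trivial edge of length $0$. It ends with parallel trivial edges of lengths $0,\ldots,H$. For each $F$, the collection $P$ has the path that uses exactly the nontrivial edges in $F$ and ends with the edge of length $H-\beta(F)$. Hence

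$$f(y)=H+\min_F\big(y(F)-\beta(F)\big)\le H,$$

and the path for $F=\emptyset$ is trivial and has length $H$.

If $u$ omits $i$, then $x^u\ge v^{i,u}$ and $f(v^{i,u})=H$. So the elements in the cells of $S_i$ form a certificate, and by (a),

$$\mathrm{OPT}(x^u)\le4bM/q=2M/T.\tag{4}$$

By Proposition 2, the bottom $y$ of the box of any certificate for $x^u$ satisfies $y(F)\ge\beta(F)$ for all $F$.

*The adversary.* Give each cell an independent uniform tag $g_c\in[N]$. Maintain a set $D\subseteq[N]$, initially empty. When $c$ is opened, set $u_c=g_c$ if $g_c\in D$, and $u_c=0$ otherwise.

After each opening, process in a fixed order the groups $A$ for which the number of unopened cells in $S_A$ has just fallen to $m_1$. We say that these groups are *triggered*. By (b), that number initially exceeds $m_1$. To process $A$, first add all of $A$ to $D$ if $A\cap D=\emptyset$. Then record $i(A)=\min(A\cap D)$ and the set $W_A$ of the $m_1$ unopened cells of $S_A$.

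When $A$ is triggered, the tags in $W_A$ are still independent and uniform. The number equal to $i(A)$ has mean $8(m_0+T\lceil\ln N\rceil)$. By the Chernoff bound, it is below $m_0$ with probability less than $N^{-T}$. There are at most $N^T$ groups. We can therefore fix the tags so that every triggered $A$ has at least $m_0$ cells in $W_A$ with tag $i(A)$. If such a cell is ever opened, it receives the symbol $i(A)$.

Run the algorithm until it halts or has made $M/4$ queries, and let $Q$ be the queried set. The groups added to $D$ are pairwise disjoint. If there were $r$ of them, (d) would give at least $M/2-rm_1>M/4$ opened cells. Hence $|D|<N$. Give the symbol $0$ to the unopened cells. The resulting word $u$ omits some $i\in[N]$, so (4) applies.

*The set $Q$ is not a certificate.* Let $y$ be the bottom of $B(Q,x^u)$. Let $A_1$ consist of those $i$ for which the cells of $S_i$ hold at most $m_1$ unqueried elements, and put $d=|A_1|$. By (c), the cells of any $T$ sets $S_i$ hold at least $bTM/q=M/2$ elements. Since $M/2-Tm_1>M/4$, we have $d<T$.

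Every nonempty subset of $A_1$ is thus a group and has been triggered. For $j=1,\ldots,d$, define $i_j=i(A_j)$ and $A_{j+1}=A_j\setminus\{i_j\}$. Choose a set $Y_j$ of $(ab+1)^{d-j}$ cells of $W_{A_j}$ with tag $i_j$. The sets $Y_j$ are disjoint, since their tags differ.

Let $F$ contain all unqueried nontrivial elements. From each cell of each $Y_j$, also put into $F$ the $b$ elements that have value $a$ under the symbol $i_j$. Each such cell is unopened or has symbol $i_j$, so

$$y(F)\le ab\sum_{j=1}^d|Y_j|=(ab+1)^d-1.$$

Now consider any vector $v^{i,u'}$. If $i\notin A_1$, the unqueried elements alone give $v^{i,u'}(F)>m_1\ge(ab+1)^d$.

If $i=i_j$, then $i$ belongs to $A_1,\ldots,A_j$, so $S_i$ contains $Y_1,\ldots,Y_j$. Each of these cells contributes at least $ab$. The cells of $Y_j$ contribute at least $ab+1$, because $u'$ omits $i_j$. Therefore

$$v^{i,u'}(F)\ge ab\sum_{j'\le j}|Y_{j'}|+|Y_j|=(ab+1)^d.$$

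It follows that $\beta(F)>y(F)$, and $Q$ is not a certificate.

The algorithm thus makes more than $M/4$ queries on $x^u$, and its ratio exceeds $T/8=\Omega(\log n/\log\log n)$. Other values of $n$ are reached by adding parallel edges that no path of $P$ uses. $\square$

This adversary reacts to the queries. Against a randomized algorithm we must fix the values in advance, and we use general coefficients to store more information in each cell.

**Theorem 6** *For every fixed $\rho<1/2$, every randomized algorithm for either zero-error problem has ratio $\Omega(\log n/\log\log n)$ on unit-cost instances with nonnegative rational solution vectors.*

Proof: For large $T$, apply Proposition 5 with

$$q=T,\qquad r=T^T,\qquad J=rT,\qquad R=J^2,\qquad N=2^R,\qquad M=100r^3TR.$$

Identify $[N]$ with $\{0,1\}^R$.

For a group $A$ and a string $\omega\in\{0,1\}^R$, define $\sigma_A(\omega)\in\mathbb Z_3$ as follows. It is $2$ if $\omega$ does not begin with the longest common prefix of the members of $A$. Otherwise it is the next bit of $\omega$, or $0$ if no bit remains. Two properties follow directly:

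- (i) For any $i\in A$, the length of the longest common prefix of $i$ and $\omega$ determines $\sigma_A(\omega)$.
- (ii) If $\sigma_A(i)=\sigma_A(\omega)$ for all $i\in A$, then $A=\{\omega\}$. Indeed, $\sigma_A$ takes both values $0$ and $1$ on $A$ when $|A|\ge2$.

*The instance.* A word $u$ gives each cell $c$ a symbol $u_c$, which has one entry $u_{c,A}\in\mathbb Z_3$ for each group $A$. The word *encodes* $\omega$ if

$$\sum_{c\in S_A}u_{c,A}=\sigma_A(\omega)\quad\text{for every group }A.$$

Such words exist, since each $S_A$ is nonempty by (b).

Each cell holds two elements with interval $[0,1]$, so $n=2M=T^{O(T)}$. Represent the symbols by distinct rational points of the hyperbola $\xi\eta=1/4$ inside $[\rho,1-\rho]^2$. This turns $u$ into a $\rho$-interior vector $x^u$.

If $u$ encodes $i$, let $v^{i,u}$ agree with $x^u$ on the cells of $S_i$ and vanish elsewhere. Let $K$ be the set of vectors that dominate a convex combination of the $v^{i,u}$. It is an upward closed rational polyhedron, so it is defined by finitely many inequalities $\alpha\cdot y\ge\beta$ with $\alpha\ge0$.

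Add one trivial element of value $1$, and choose $H\ge0$ at least as large as every $\beta$. The solutions are the vectors $(\alpha,H-\beta)$ and the vector $(0,H)$. Then $f(y)\le H$, with equality exactly on $K$.

Choose $\omega$ uniformly, and then $u$ uniformly among the words encoding $\omega$. The elements in the cells of $S_\omega$ form a certificate, so $\mathrm{OPT}(x^u)\le4M/T$.

*A certificate of size less than $M/2$ opens all of $S_\omega$.* By Proposition 2, the bottom $y$ of its box dominates a convex combination of vectors $v^{i,u'}$. Let $A$ be the set of indices $i$ that occur with positive weight. Since $y$ vanishes on unopened cells, every $S_i$ with $i\in A$ is fully opened. By (c), $|A|<T$, so $A$ is a group.

In a cell $c\in S_A$, the point representing $u_c$ dominates a convex combination of the points representing the symbols $u'_c$. All other points of the branch lie strictly above the tangent at that point, and the tangent has a positive normal. Hence $u'_c=u_c$ for every word $u'$ that occurs. Summing over $S_A$ gives $\sigma_A(i)=\sigma_A(\omega)$ for all $i\in A$. By (ii), $A=\{\omega\}$.

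*Opening all of $S_\omega$ is unlikely.* Stop the algorithm before its $(M/2)$-th query. We simulate its answers using an oracle that, given $i$, reports the length of the longest common prefix of $i$ and $\omega$. Let $D$ be the set of strings submitted so far.

When a cell $c$ is opened, process the groups in a fixed order. Unless $c$ is the last unopened cell of $S_A$, draw $u_{c,A}$ uniformly. If it is the last, first submit all members of $A$ in case $A\cap D=\emptyset$. Then compute $\sigma_A(\omega)$ by (i), and choose $u_{c,A}$ to make the sum correct. This gives exactly the right distribution of answers.

The submitted groups are pairwise disjoint, and their sets $S_A$ are fully opened. By (d) there are fewer than $r$ of them, so $|D|\le J$. If all of $S_\omega$ is opened, the group $\{\omega\}$ has been completed, and so $\omega\in D$.

Fix the coins of the algorithm and of the simulation. There are at most $(R+1)^J$ sequences of oracle answers, and each determines $D$. Hence, for large $T$,

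$$\Pr[\omega\in D]\le J(R+1)^J2^{-R}\le\tfrac12.$$

With probability at least $1/2$, the algorithm therefore makes at least $M/2$ queries. On some input $x^u$ its expected cost is at least $M/4$, so its ratio is at least $T/16=\Omega(\log n/\log\log n)$. Unused elements again give the other values of $n$. $\square$
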